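# The Power and Limits of Overlap-Adaptive Regularization for Conditional Average Treatment Effect Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-learners for the conditional average treatment effect (CATE) can respond to low overlap by reweighting their error term (retargeting) or by adapting their regularization term. We determine how far the second can replace the first. Working in the Gaussian model for the second stage, we optimize over *all* regularizers, convex or not. Every weighting $w$ has an explicit price $\chi(w)\ge1$. On every bounded star-shaped class of CATEs, some regularizer brings the learner within a factor $O(\chi(w)\log n)$ of the minimax risk, and a version of this bound holds for arbitrary compact classes. Conversely, there is a one-dimensional class on which every regularizer loses a factor $\chi(w)/16$. For the DR-learner, we also determine the best attainable risk for every kernel and every overlap function, up to a universal constant: the learner estimates the CATE at $x$ as if no individual had better overlap than $x$. Under a Gaussian process prior, its exactly optimal regularizer solves a Lyapunov equation. Finally, under weak overlap, no regularizer gives the DR-learner the parametric rate in sample, even for a constant effect.

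## 1 Introduction

Individualized treatment decisions require estimates of the CATE. These are commonly obtained with two-stage meta-learners, which first build pseudo-outcomes and then fit a weighted, regularized regression to them. The variance of a pseudo-outcome is inversely proportional to the overlap $\nu(x)=\pi(x)(1-\pi(x))$, where $\pi$ is the propensity score. The second stage therefore faces noise levels that can differ by orders of magnitude.

There are two places to intervene. (1) **Retargeting** down-weights low-overlap individuals in the error term, as in the R- and IVW-learners. (2) **Overlap-adaptive regularization** (OAR), introduced by Melnychuk et al. (2026), lets the penalty depend on overlap. Those authors propose several such penalties, compare them with constant regularization, and find that they work particularly well with the unweighted DR-learner.

This leaves the underlying question open. *What is the best that any regularizer can do for a given learner, and can it make retargeting unnecessary?* Studying particular penalties cannot settle this. A regularizer may be non-convex, may encode any target model, and may use the entire overlap function.

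Our contributions are the following. **(1)** We determine the price of every weighting, up to a logarithm that cannot be removed in general, and up to a constant for all weightings between the DR- and R-learners (Theorem 1, Corollary 1). **(2)** We characterize the best regularized DR-learner instance by instance (Theorem 2) and identify its optimal regularizer (Proposition 2). **(3)** We derive a rate barrier for the DR-learner that holds for all regularizers (Corollary 2).

## 2 Related Work

**Meta-learners and low overlap.** The DR-learner (Kennedy, 2023) and the R-learner (Nie & Wager, 2021) belong to a family of weighted learners (Morzywołek et al., 2023). Fisher (2024) argues that the weights are the main driver of their performance. Kim et al. (2025) and Kim (2026) give kernel methods that are minimax in terms of scalar overlap parameters. These works analyze particular procedures. We fix the whole overlap function and optimize over regularizers.

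**Least squares with the wrong weights.** The inefficiency of ordinary least squares in a linear model is classical (Watson, 1955). Importance weighting raises the same issue under covariate shift (Shimodaira, 2000; Ma et al., 2023), where the minimax risk over ellipsoids is known (Pathak et al., 2024). Our lower bounds allow the fit to be non-linear and to leave the model.

**What penalized least squares can express.** Gaussian posterior means are penalized least squares estimators when the weights are the inverse variances (Gribonval, 2011; Gribonval & Machart, 2013). This gives the case $w\propto\nu$ of Theorem 1(a), and it is the closest earlier result. Conversely, penalized least squares maps are subgradients of convex functions (Gribonval & Nikolova, 2020). Reehorst & Schniter (2019) use the related symmetry of Jacobians to rule out penalties for certain denoisers. Celentano & Montanari (2022) and Tan et al. (2026) study limits of *convex* penalties under random designs. To our knowledge, the best risk over all penalties under mismatched weights has not been characterized.

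## 3 Preliminaries

**Notation.** We condition on the covariates $x_1,\dots,x_n$. Let $\mathcal X$ be the set of their distinct values, $n_x$ the multiplicity of $x$, and $q(x)=n_x/n$. The loss is the in-sample squared error $\|\hat g-\tau\|^2$, where $\|f\|^2=\sum_xq(x)f(x)^2$. We write $\pi_1=\pi$, $\pi_0=1-\pi$, and $\mu_a(x)=\mathbb E[Y\mid X=x,A=a]$. Under consistency and unconfoundedness, the CATE is $\tau=\mu_1-\mu_0$.

**Problem setup.** The DR pseudo-outcome is $\mu_1-\mu_0+(A-\pi)(Y-\mu_A)/\nu$. With unit outcome variance, it has mean $\tau$ and variance $1/\nu$. We model its averages $\phi(x)$ over individuals with covariate $x$ by

$$\phi(x)\sim N\Big(\tau(x),\frac1{n_x\nu(x)}\Big)\quad\text{independently},\qquad 0<\nu\le1. \tag{1}$$

With standard normal outcome errors and known nuisance functions, (1) holds *exactly* given the treatments, once $\nu$ is replaced by the realized overlap

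$$\tilde\nu(x)=\Big(\frac1{n_x}\sum_{i:x_i=x}\pi_{A_i}(x)^{-2}\Big)^{-1}. \tag{2}$$

Here $\mathbb E[1/\tilde\nu]=1/\nu$. Moreover, $\nu/2\le\tilde\nu\le2\nu$ whenever both arm sizes at $x$ are within a factor two of their means.

**Regularized learners.** Given weights $w:\mathcal X\to(0,\infty)$, a *$w$-learner* is a measurable selection, defined for every $\phi$, of

$$\hat g\in\arg\min_{g\in\mathbb R^{\mathcal X}}\ \sum_xq(x)w(x)\big(\phi(x)-g(x)\big)^2+\Lambda(g). \tag{3}$$

The regularizer $\Lambda\not\equiv+\infty$ takes values in $\mathbb R\cup\{+\infty\}$. It may depend on the covariates, the overlap and the class of candidate CATEs, but not on the outcomes or the true $\tau$.

The DR-learner has $w=1$, and inverse-variance weighting has $w=\nu$. Given the treatments, the R-learner also has the form (1), (3), with both $w(x)$ and $\nu(x)$ equal to the average of $(A_i-\pi(x))^2$ at $x$.

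Any target model, including a neural network, is covered by setting $\Lambda=+\infty$ outside it. Dropout and noise injection are covered when predictions are averaged over the injected noise, because they then add an outcome-free variance term to (3).

**Benchmarks.** For a compact class $\mathcal G\subset\mathbb R^{\mathcal X}$, define

$$\mathsf R_w=\inf_{w\text{-learners}}\ \sup_{\tau\in\mathcal G}\mathbb E\|\hat g-\tau\|^2,\qquad \mathsf M(\nu)=\inf_{\text{all estimators}}\ \sup_{\tau\in\mathcal G}\mathbb E\|\hat g-\tau\|^2 .$$

Clearly $\mathsf R_w\ge\mathsf M(\nu)$. We write $\mathsf R_{\rm DR}$ for $w=1$. Replacing $\nu$ by $\gamma\nu$ in (1) amounts to multiplying the sample size by $\gamma$.

## 4 The price of a weighting

### 4.1 General framework

**Definition 1 (Effective overlap and price).** For positive weights $w$, let

$$\nu_w(x)=\min_{x'}\ \nu(x')\max\Big\{1,\frac{w(x)}{w(x')}\Big\},\qquad \chi(w)=\max_x\frac{\nu(x)}{\nu_w(x)}=\max_{x,x'}\frac{\nu(x)}{\nu(x')}\min\Big\{1,\frac{w(x')}{w(x)}\Big\}.$$

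Thus $\nu/\chi(w)\le\nu_w\le\nu$. The price is large when overlap drops between two covariate values and the weight fails to drop with it.

**Theorem 1 (What regularization can achieve).** Let $\nu$ and $w$ be arbitrary.

(a) For every compact class $\mathcal G$,

$$\mathsf R_w\le\int_0^1\mathsf M(\gamma\nu_w)\,d\gamma .$$

If $w/\nu_w$ is constant, then $\mathsf R_w\le\mathsf M(\nu_w)$.

(b) There is a line segment $\mathcal G$ on which $\mathsf R_w\ge\frac{\chi(w)}{16}\mathsf M(\nu)>0$. It can be taken inside $[-1,1]^{\mathcal X}$ if $n_x\nu_{\min}\ge800\,w_{\max}/w_{\min}$ for all $x$.

*Proof idea.* For (a), we write the weights as a mixture of trimmed inverse-variance weights and mix the corresponding Bayes rules. An information inequality shows that little is lost by ignoring lower-overlap data when predicting at higher overlap. For (b), we use a reciprocity law obeyed by every regularizer: if the prediction at $x'$ borrows from the data at $x$, then the noise at $x'$ enters the prediction at $x$. Full proofs of all results are in Appendix B.

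**Corollary 1 (Price on star-shaped classes).** If $\mathcal G\subset[-1,1]^{\mathcal X}$ is compact and star-shaped, then

$$\mathsf R_w\le\chi(w)\,(1+\log 64n)\,\mathsf M(\nu).$$

The logarithm cannot be removed for general weights. If $w$ is a non-decreasing function of $\nu$ and $w/\nu$ is non-increasing, then $\mathsf R_w\le\chi(w)\,\mathsf M(\nu)$.

| Learner | $w$ | $\chi(w)$ |
|---|---|---|
| DR | $1$ | $\nu_{\max}/\nu_{\min}$ |
| Truncated at $t\in[\nu_{\min},\nu_{\max}]$ | $\min\{1,\nu/t\}$ | $\nu_{\max}/t$ |
| Partial retargeting | $\nu^\alpha$, $0<\alpha<1$ | $(\nu_{\max}/\nu_{\min})^{1-\alpha}$ |
| R, IVW and steeper | $\nu^\alpha$, $\alpha\ge1$ | $1$ |

**Interpretation.** There is a sharp threshold at $\alpha=1$. Regularization can undo any amount of *excess* retargeting, at the cost of a logarithm. It cannot make up for *insufficient* retargeting.

**Flexibility.** Star-shaped classes include all convex classes, sparse models and networks with a scalable output layer. If $\mathsf M(\gamma\nu)\le M\gamma^{-a}$ for all $\gamma\le1$ and some $a<1$, as with non-parametric rates, Theorem 1(a) gives $\mathsf R_w\le M\chi(w)^a/(1-a)$, with no logarithm.

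### 4.2 Difference from the literature

**Difference to kernel OAR.** Corollary 2 of Melnychuk et al. (2026) identifies a kernel version of OAR for the DR-learner with a retargeted learner. This may seem to contradict Theorem 1(b). However, the hat matrix there is $\mathbf K(\mathbf K+n\mathbf\Lambda)^{-1}$, which is symmetric only if $\mathbf K$ commutes with the diagonal matrix $\mathbf\Lambda$. Otherwise, by Lemma 1 below, it does not solve (3) with $w=1$ for any penalty. It is kernel ridge regression with weights $1/\lambda(\nu)$, and so is itself a retargeted learner.

**Covariate shift.** Take $q$ to be a target distribution and $\nu(x)=n_x/(nq(x))$. Then (1) is regression under covariate shift, and $w=1$ is importance weighting. Theorems 1(a) and 2 and the lower bound of Theorem 1(b) apply unchanged.

## 5 Instantiations

### 5.1 Quadratic regularizers

Call a compact convex class $\mathcal G=-\mathcal G$ *of type 2 with constant $\kappa$* if its gauge satisfies

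$$\mathbb E\Big\|\sum_kZ_kf_k\Big\|_{\mathcal G}^2\le\kappa^2\sum_k\|f_k\|_{\mathcal G}^2$$

for all finite families $(f_k)$ and independent standard normal $Z_k$. Balls of a reproducing kernel Hilbert space (RKHS) have $\kappa=1$. Intersections of $N$ centered ellipsoids or slabs have $\kappa^2=O(\log 2N)$. In particular, bounded Lipschitz classes have $\kappa^2=O(\log 2n)$.

**Proposition 1 (Quadratic regularizers suffice).** For every $w$ and every class of type 2, some regularizer that is a quadratic form on a subspace has worst-case risk at most $64\kappa^2\,\mathsf R_w$.

The resulting learner is linear in $\phi$. Its guarantee therefore holds for any uncorrelated errors with the variances in (1).

### 5.2 The DR-learner

**Definition 2 (Capped risk).** Let $\mathsf C(\nu)$ be the minimax risk over $\mathcal G$ when, for each $x$, the estimate of $\tau(x)$ must be computed from an experiment (1) with the capped overlap function $x'\mapsto\min\{\nu(x'),\nu(x)\}$.

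This definition involves no weights or regularizers.

**Theorem 2 (Capping law).**

(a) For every class of type 2 and every $\nu$,

$$\frac{\mathsf C(\nu)}{128\kappa^2}\le\mathsf R_{\rm DR}\le128\kappa^2\,\mathsf C(\nu).$$

The upper bound is attained with a convex quadratic regularizer.

(b) For every compact class, with $J=1+\lfloor\log_2(\nu_{\max}/\nu_{\min})\rfloor$,

$$\mathsf R_{\rm DR}\le16\,\mathsf C\big(\nu/(32J)\big).$$

**Interpretation.** A well-regularized DR-learner can adapt to the local level of overlap. On classes of type 2, it cannot profit from *better overlap elsewhere*. Over an RKHS ball, it can thus be made minimax up to constants exactly when $\mathsf C(\nu)\asymp\mathsf M(\nu)$. The lower bound also extends to a general class through any subclass of type 2.

**Estimated nuisance functions.** The upper bound in (a) needs only uncorrelated errors with variances at most those in (1). The one in (b) needs independent sub-Gaussian errors with those variance proxies. A bias $b$ in the pseudo-outcomes adds at most $\|b\|$ and $5\|b\|$, respectively, to the bounds on the root risk. With nuisance functions fitted on an independent sample, and conditionally on the covariates alone, $b$ is the usual second-order term

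$$b=(\pi-\hat\pi)\Big(\frac{\mu_1-\hat\mu_1}{\hat\pi}+\frac{\mu_0-\hat\mu_0}{1-\hat\pi}\Big).$$

### 5.3 The optimal regularizer

From now on we identify a function $f$ with the vector $(\sqrt{q(x)}f(x))_x$, and we put $\Sigma=\operatorname{diag}(1/(n\nu(x)))$.

**Proposition 2 (Optimal OAR).** Let $\tau\sim N(0,\Omega)$, and let $S$ solve

$$S(\Omega+\Sigma)+(\Omega+\Sigma)S=2\Omega. \tag{4}$$

Then $0\preceq S\preceq I$. Among all regularizers, the Bayes risk of the DR-learner is minimized by $\Lambda(g)=g^\top(S^+-I)g$ on the range of $S$, and $+\infty$ elsewhere. This minimum equals the unrestricted Bayes risk if and only if $\Omega\Sigma=\Sigma\Omega$.

**Interpretation.** If $\Omega$ is invertible and commutes with $\Sigma$, the optimal penalty is the squared RKHS norm of $g/\sqrt{n\nu}$. This is the inverse-overlap multiplier proposed by Melnychuk et al. (2026), which is therefore exactly optimal in that case. Equation (4) is its replacement for a general kernel.

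### 5.4 A rate barrier

The last result concerns the causal model itself, with random covariates and treatments.

**Corollary 2 (Constant effects).** Let the data be i.i.d., with atomless covariates and standard normal outcome errors. Give the DR-learner the true pseudo-outcomes and any regularizer depending on $\pi$ and $(X_i,A_i)_{i\le n}$. Then

$$\sup_{\tau\equiv t\in[-1,1]}\mathbb E\|\hat g-\tau\|^2\ge\frac18\,\mathbb E\Big[\frac{\nu(X)}{16+n\nu(X)^2}\Big].$$

If $\mathbb P(s<\nu(X)\le2s)\gtrsim s^\beta$ as $s\to0$, the right side is $\gtrsim n^{-(1+\beta)/2}$. The R-learner restricted to constants in $[-1,1]$ has risk $O(1/n)$.

For $\beta<1$ the gap is polynomial. The barrier applies to every class containing these constants, however smooth.

## 6 Conclusion

Retargeting and regularization are not interchangeable. Weights that fall at least in proportion to overlap allow regularization to be nearly minimax on every bounded star-shaped class. Other weights carry the price $\chi(w)$, and for the DR-learner the capping law identifies the information that is lost.

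**Limitations.** For general classes, Theorem 1(a) uses Gaussian errors, and its regularizers need not be tractable. The lower bounds concern global minimizers with regularizers chosen without the outcomes. They also concern accuracy at the sampled covariate values. Some such requirement is necessary, since an unrestricted regularizer could interpolate the pseudo-outcomes and encode any estimator at unseen points.

## Appendix A: Background materials

Enumerate $\mathcal X$ as $1,\dots,d$, and set $\theta_i=\sqrt{q_i}\,\tau_i$, $y_i=\sqrt{q_i}\,\phi_i$, $p_i=n\nu_i$ and $W=\operatorname{diag}(w_i)$. Then $y=\theta+\xi$ with $\xi\sim N(0,\Sigma)$ and $\Sigma=\operatorname{diag}(1/p_i)$. The loss is the squared Euclidean norm $|\hat g-\theta|^2$, and the objective in (3) is $(y-g)^\top W(y-g)+\Lambda(g)$.

We use three standard facts.

**(F1) I-MMSE** (Guo et al., 2005). Let $\theta$ be a bounded random vector. For $s\in[0,\infty)^d$, let $I(s)$ be the mutual information between $\theta$ and $(\sqrt{s_j}\theta_j+Z_j)_j$, with independent standard normal $Z_j$. Let $e_i(s)$ be the minimum mean squared error for $\theta_i$ from these observations. Then $e_i$ is continuous and non-increasing in each argument, and $\partial I/\partial s_i=e_i/2$.

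**(F2) Minimax theorem** (Fan, 1953). Suppose $f(T,\Pi)$ is convex in $T$ on a convex set, and affine and continuous in $\Pi$ on a compact convex set. Then $\inf_T\max_\Pi f=\max_\Pi\inf_Tf$.

**(F3) Cyclic monotonicity** (Rockafellar, 1966). Suppose a continuous $m:\mathbb R^d\to\mathbb R^d$ satisfies $\sum_l\langle m(z_l),z_{l+1}-z_l\rangle\le0$ for every finite cycle. Then $m$ is the gradient of a convex function.

## Appendix B: Theoretical results

### B.1 Reciprocity and linearization

Let $\mathcal T_w=\{SW:S\text{ symmetric and positive semidefinite}\}$, a closed convex cone.

**Lemma 1 (Reciprocity).**

(i) If $\psi:\mathbb R^d\to\mathbb R$ is convex and differentiable, then $y\mapsto\nabla\psi(Wy)$ is a $w$-learner.

(ii) If a $w$-learner has finite risk at some point, then $m(\theta)=\mathbb E_\theta\hat g$ is smooth and $Dm(\theta)\in\mathcal T_w$ for all $\theta$. Moreover,

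$$\mathbb E_\theta|\hat g-\theta|^2\ge|m(\theta)-\theta|^2+\sum_{i,j}\frac{(\partial_jm_i(\theta))^2}{p_j}. \tag{5}$$

*Proof.* (i) Take $\Lambda(g)=2\psi^*(g)-g^\top Wg$, where $\psi^*$ is the convex conjugate. Up to a constant, the objective is $2(\psi^*(g)-\langle Wy,g\rangle)$. Its unique minimizer is $\nabla\psi(Wy)$.

(ii) Put $\psi(z)=\sup_g\{\langle z,g\rangle-\frac12g^\top Wg-\frac12\Lambda(g)\}$. Since $\hat g(y)$ attains this supremum at $z=Wy$,

$$\psi(Wy')\ge\psi(Wy)+\langle\hat g(y),W(y'-y)\rangle\quad\text{for all }y,y'.$$

Sum over a cycle $y_l=\theta_l+\xi$ with a common $\xi$, and take expectations. This shows that $z\mapsto m(W^{-1}z)$ is cyclically monotone.

By Cauchy–Schwarz, square integrability under one Gaussian gives integrability under all its exponential tilts. Hence $m$ is finite and smooth, with $\partial_jm_i=p_j\mathbb E[\hat g_i\xi_j]$. Now (F3) gives $Dm\in\mathcal T_w$, and Bessel's inequality for the orthonormal variables $\sqrt{p_j}\xi_j$ gives (5). ∎

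For positive costs $c=(c_{ij})$, define

$$L_c(T,\Omega)=\operatorname{tr}\big[(I-T)\Omega(I-T)^\top\big]+\sum_{i,j}c_{ij}T_{ij}^2 .$$

We write $L$ when $c_{ij}=1/p_j$, and $L_{\rm cap}$ when $c_{ij}=\max\{1/p_i,1/p_j\}$. These are the risks of the linear rule $T$, under a prior with second moment $\Omega$, in the original and capped experiments.

The next lemma is a van Trees argument (Gill & Levit, 1995) that keeps track of the average Jacobian.

**Lemma 2 (Linearization).** Let $m$ be smooth, and put $r(\theta)=|m(\theta)-\theta|^2+\sum_{i,j}c_{ij}(\partial_jm_i(\theta))^2$. Whenever the left side is finite,

$$\int r\,d\Pi\ge L_c(\bar T,\Omega),\qquad \bar T=\int Dm\,d\Pi,$$

in each of the following cases:

(i) $\Pi=N(0,\Omega)$.

(ii) $\mathcal G$ is compact, convex and symmetric, $\mathbb E\|\Omega^{1/2}Z\|_{\mathcal G}^2\le1/64$ for $Z\sim N(0,I)$, and $\Pi$ is a certain prior on $\mathcal G$ that depends only on $(\mathcal G,\Omega)$.

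*Proof.* Jensen's inequality handles the derivative term. Put $B(\theta)=m(\theta)-\theta$.

For (ii), let $U=4\Omega^{1/2}$ and $\zeta(z)=(1-\|Uz\|_{\mathcal G})_+$. For a unit vector $v$, conditioning on $\langle Z,v\rangle$ gives $\|Uv\|_{\mathcal G}^2\le\mathbb E\|UZ\|_{\mathcal G}^2\le1/4$. So $\zeta$ is $1/2$-Lipschitz. Also $\mathbb E\zeta(Z)^2\ge(\mathbb E\zeta(Z))^2\ge1/4$.

Draw $z$ with density proportional to $\zeta(z)^2e^{-|z|^2/2}$, and let $\Pi$ be the law of $\theta=Uz\in\mathcal G$. The negative score $s=z-2\nabla\zeta/\zeta$ satisfies, for unit $v$,

$$\mathbb E\langle s,v\rangle^2\le\frac{\mathbb E\big(\zeta(Z)\langle Z,v\rangle-2\partial_v\zeta(Z)\big)^2}{\mathbb E\zeta(Z)^2}\le16 .$$

Integration by parts gives $(\bar T-I)U=\mathbb E[B(\theta)s^\top]$. Applying Cauchy–Schwarz to each row yields $\|(\bar T-I)U\|_F^2\le16\,\mathbb E|B|^2$, which is the claim.

For (i), repeat the argument with $U=\Omega^{1/2}$, $\zeta=1$ and $s=z$. The constant 16 becomes 1. ∎

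### B.2 Proof of Theorem 1

The key inequality is a heteroscedastic counterpart of the relation between causal and non-causal estimation errors in Guo et al. (2005).

**Lemma 3 (Ignoring lower overlap).** Let $s_1\ge\dots\ge s_d>0$ and $s^{(k)}=(s_1,\dots,s_k,0,\dots,0)$. For every bounded prior,

$$\sum_ie_i(s^{(i)})\le\int_0^1\sum_ie_i(\gamma s)\,d\gamma .$$

*Proof.* By (F1) and monotonicity, $s_ie_i(s^{(i)})\le2[I(s^{(i)})-I(s^{(i-1)})]$. Sum over $i\ge k$, and then apply (F1) along the segment from $s^{(k-1)}$ to $s$:

$$\begin{aligned}\sum_{i\ge k}s_ie_i(s^{(i)})&\le2\big[I(s)-I(s^{(k-1)})\big]\\&=\sum_{i\ge k}s_i\int_0^1e_i\big(s^{(k-1)}+\gamma(s-s^{(k-1)})\big)\,d\gamma\ \le\ \sum_{i\ge k}s_i\int_0^1e_i(\gamma s)\,d\gamma .\end{aligned}$$

Multiply by $1/s_k-1/s_{k-1}\ge0$, with $1/s_0:=0$, and sum over $k$. On both sides, the total coefficient of the $i$-th error is $s_i\cdot(1/s_i)=1$. ∎

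**Part (a).**

*1. Ordering.* Let $h(u)=\min_jp_j\max\{1,u/w_j\}$. Both $h(u)$ and $u/h(u)$ are non-decreasing. Order the indices so that $w_1\ge\dots\ge w_d$, and put

$$s_i=h(w_i)=n\nu_w(i)\le p_i,\qquad a_i=w_i/s_i .$$

Then both $(s_i)$ and $(a_i)$ are non-increasing.

*2. A learner for each prior.* Fix a prior $\Pi$ on $\mathcal G$. Let $y'=y+\eta$, where $\eta\sim N(0,\operatorname{diag}(1/s_i-1/p_i))$ is independent, so that $y'$ has noise precisions $s_i$. For $t>0$, set $U_t=\{i:a_i>t\}$, and define

$$\psi_0(z)=\int_0^{a_1}\log\int\exp\Big\{\sum_{i\in U_t}\Big(\frac{z_i\theta_i}{a_i}-\frac{s_i\theta_i^2}{2}\Big)\Big\}\,d\Pi(\theta)\,dt .$$

This is a mixture of log-partition functions, so it is convex and smooth with bounded gradient. At $z=Wy'$ we have $z_i/a_i=s_iy'_i$, and therefore

$$\partial_i\psi_0(Wy')=\frac1{a_i}\int_0^{a_i}\mathbb E\big[\theta_i\mid (y'_j)_{j\in U_t}\big]\,dt. \tag{6}$$

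For $t<a_i$, the set $U_t$ contains $\{1,\dots,i\}$. By Jensen's inequality, (6) has mean squared error at most $e_i(s^{(i)})$.

Now let $\psi(z)=\mathbb E\psi_0(z+W\eta)$. By Lemma 1(i), $\nabla\psi(Wy)$ is a $w$-learner. By Jensen's inequality and Lemma 3, its Bayes risk is at most

$$\sum_ie_i(s^{(i)})\le\int_0^1\sum_ie_i(\gamma s)\,d\gamma\le\int_0^1\mathsf M(\gamma\nu_w)\,d\gamma .$$

If $a$ is constant, (6) is the full posterior mean, and the bound improves to $\mathsf M(\nu_w)$.

*3. One learner for all priors.* Differentiable convex potentials with bounded gradient form a convex set. The Bayes risk of $\nabla\psi(Wy)$ is convex in $\psi$, and it is affine and weakly continuous in $\Pi$. Since $\mathcal G$ is compact, (F2) completes the proof. ∎

**Part (b).** Write $\chi=\chi(w)$. If $\chi=1$, any non-trivial segment works. Otherwise, relabel so that $\chi=(p_1/p_2)\min\{1,w_2/w_1\}$. Let

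$$f=\ell\,(w_1^{-1/2},w_2^{-1/2},0,\dots,0),$$

with $\ell>0$ chosen so that $\min\{f_1,f_2\}^2=800/p_2$. Take $\mathcal G=\{tf:|t|\le1\}$. Since $f_i^2/q_i\le800\,w_{\max}/(w_{\min}\,nq_i\,\nu_{\min})$, the stated condition places $\mathcal G$ in $[-1,1]^{\mathcal X}$.

The estimator $fy_1/f_1$ shows that

$$\mathsf M(\nu)\le\frac{1+w_1/w_2}{p_1}\le\frac2{\chi p_2}.$$

Apply Lemmas 1 and 2(ii) with $\Omega=ff^\top/64$. Every $w$-learner has worst-case risk at least

$$\frac{|f-Tf|^2}{64}+\frac{T_{22}^2}{p_2}\qquad\text{for some }T=SW\in\mathcal T_w .$$

If $|f-Tf|\ge\min\{f_1,f_2\}/10$, the first term is at least $1/(8p_2)$.

Otherwise, $(Tf)_2\ge0.9f_2$ and $f^\top WTf\le2.2\,\ell^2$. Cauchy–Schwarz for the form $S$ gives $(Tf)_2^2\le S_{22}\,f^\top WTf$. Hence $T_{22}=w_2S_{22}\ge0.81/2.2$, and the second term exceeds $1/(8p_2)$.

In both cases, $\mathsf R_w\ge1/(8p_2)\ge\chi\,\mathsf M(\nu)/16$. ∎

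### B.3 Proof of Corollary 1

Translate the star center to zero, and let $D=\max_{\mathcal G}|\theta|\le2$. For $\gamma\le1$, multiplying the data from overlap $\gamma\nu$ by $\sqrt\gamma$ gives data from overlap $\nu$ with parameter $\sqrt\gamma\,\theta\in\mathcal G$. Hence

$$\mathsf M(\gamma\nu)\le\min\{D^2,\mathsf M(\nu)/\gamma\}.$$

The class contains two points at distance $D/(2\sqrt n)$, and their Kullback–Leibler divergence is at most $1/2$. Le Cam's two-point bound gives $\mathsf M(\nu)\ge D^2/(64n)$. Since $\nu_w\ge\nu/\chi$,

$$\mathsf R_w\le\mathsf M(\nu)\int_0^1\min\{64n,\chi/\gamma\}\,d\gamma\le\chi\,(1+\log64n)\,\mathsf M(\nu).$$

Under the monotonicity assumptions, the minimum defining $\nu_w$ is attained at the lowest overlap. Then $\nu_w\propto w$, and $\mathsf R_w\le\mathsf M(\nu/\chi)\le\chi\,\mathsf M(\nu)$.

To see that the logarithm is needed, take $d=n$, $\nu\equiv1/4$ and $w_i=\delta^i$. Let $\mathcal G$ be the constants in $[-1,1]$. Then $\chi=1$ and $\mathsf M(\nu)\le4/n$. Lemmas 1 and 2 give

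$$\mathsf R_w\ge\min_{T\in\mathcal T_w}L(T,\Omega),\qquad\Omega=\mathbf 1\mathbf 1^\top/(64n).$$

Comparison with $T=0$ shows that the minimizers stay bounded as $\delta\to0$. They satisfy $T_{ij}=\delta^{j-i}T_{ji}$, so their limit points are lower triangular. In such a matrix, row $i$ uses only $i$ observations, and it contributes at least the Gaussian posterior variance $n^{-1}(64+i/4)^{-1}$. These contributions sum to order $(\log n)/n$. ∎

### B.4 Proof of Proposition 1

The comparison with linear rules follows the approach of Donoho et al. (1990) and Juditsky & Nemirovski (2018). Let $\mathcal O=\operatorname{conv}\{\theta\theta^\top:\theta\in\mathcal G\}$. For a closed convex set $\mathcal T$ of matrices, (F2) gives

$$V(\mathcal T,c):=\min_{T\in\mathcal T}\max_{\Omega\in\mathcal O}L_c(T,\Omega)=\max_{\Omega\in\mathcal O}\min_{T\in\mathcal T}L_c(T,\Omega).$$

This is the best worst-case risk of a linear rule in $\mathcal T$.

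Write a maximizer as $\Omega=\sum_k\lambda_k\theta_k\theta_k^\top$, a convex combination with $\theta_k\in\mathcal G$. The vector $\sum_k\sqrt{\lambda_k}Z_k\theta_k$ has law $N(0,\Omega)$. By the type 2 property, $\Omega/(64\kappa^2)$ satisfies the condition of Lemma 2(ii). Also $L_c(T,\Omega/K)\ge L_c(T,\Omega)/K$ for $K\ge1$. Thus, whenever $Dm$ takes values in $\mathcal T$,

$$\sup_{\mathcal G}r\ge\frac{V(\mathcal T,c)}{64\kappa^2}. \tag{7}$$

Apply this with $\mathcal T=\mathcal T_w$ and $c_{ij}=1/p_j$, using (5). The optimal linear rule $SW$ is a $w$-learner by Lemma 1(i) with $\psi(z)=z^\top Sz/2$. Its regularizer is $g^\top(S^+-W)g$ on the range of $S$. ∎

### B.5 Proof of Theorem 2

**Lemma 4 (Symmetrization).**

(i) For symmetric $S$, we have $L(S,\Omega)\ge\frac12L_{\rm cap}(S,\Omega)$.

(ii) For every matrix $T$, there is a symmetric $S$ with $0\preceq S\preceq I$ such that $L(S,\Omega)\le2L_{\rm cap}(T,\Omega)$ for all $\Omega\succeq0$.

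*Proof.* (i) By symmetry, $\sum S_{ij}^2/p_j=\frac12\sum S_{ij}^2(1/p_i+1/p_j)$. A similar use of symmetry underlies the lower bound of Nussbaum & Szkoła (2009) in quantum testing.

(ii) Take a full singular value decomposition $I-T=\sum_k\sigma_ku_kv_k^\top$, and set $S=\sum_k(1-\sigma_k)_+v_kv_k^\top$. Then $(I-S)^2\preceq(I-T)^\top(I-T)$, so the bias term does not increase.

Since $Tv_k=v_k-\sigma_ku_k$ and $T^\top u_k=u_k-\sigma_kv_k$,

$$(1-\sigma_k)v_k=\frac{Tv_k+\sigma_kT^\top u_k}{1+\sigma_k}.$$

The right side is a convex combination. Writing $|v|_\Sigma^2=v^\top\Sigma v$, we obtain

$$\operatorname{tr}(S\Sigma S)\le\sum_k\big(|Tv_k|_\Sigma^2+|T^\top u_k|_\Sigma^2\big)=\sum_{i,j}T_{ij}^2\Big(\frac1{p_i}+\frac1{p_j}\Big).$$

This is at most twice the capped variance term. ∎

**Part (a).** Let $V_{\rm DR}$ be the value $V$ for positive semidefinite matrices and the original costs. Let $V_{\rm cap}$ be the value for all matrices and the capped costs.

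Inequality (5) holds with the capped costs for any estimator in Definition 2, by applying Bessel's inequality to each coordinate in its own experiment. Hence (7) gives

$$\frac{V_{\rm DR}}{64\kappa^2}\le\mathsf R_{\rm DR}\le V_{\rm DR},\qquad\frac{V_{\rm cap}}{64\kappa^2}\le\mathsf C(\nu)\le V_{\rm cap}.$$

Lemma 4 gives $V_{\rm cap}/2\le V_{\rm DR}\le2V_{\rm cap}$, which proves both bounds.

The matrix in Lemma 4(ii) satisfies $0\preceq S\preceq I$. Its regularizer is therefore convex, and a bias $b$ changes the estimate by $|Sb|\le|b|$. ∎

**Part (b).** We allow $y=\theta+b+\xi$, with independent centered sub-Gaussian $\xi_i$ of variance proxy $1/p_i$. The proof uses a change-of-measure argument of the kind in Audibert & Catoni (2011) and Russo & Zou (2016).

*1. The target model.* Partition the indices into groups $I_1,\dots,I_J$ with $1/p_i\in(t_j/2,t_j]$ on $I_j$. Put $v_j=16Jt_j$.

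Take an estimator for the capped problem with overlap $\nu/(32J)$ and worst-case risk at most $\epsilon^2$. By clipping, we may assume it is bounded. For $i\in I_j$, every noise variance in the $i$-th experiment is at least $v_j$. Averaging over the surplus noise and using Jensen's inequality gives bounded maps $T_j:\mathbb R^d\to\mathbb R^{I_j}$ with

$$\sum_j\mathbb E\big|T_j(\vartheta+\sqrt{v_j}Z)-\vartheta_{I_j}\big|^2\le\epsilon^2\qquad\text{for all }\vartheta\in\mathcal G. \tag{8}$$

Define $m(\vartheta)_{I_j}=\mathbb ET_j(\vartheta+\sqrt{v_j}Z)$. This map is continuous, and $|m(\vartheta)-\vartheta|\le\epsilon$ on $\mathcal G$. Let $\Lambda$ be zero on the compact set $m(\mathcal G)$ and infinite elsewhere. The DR-learner is then $\hat g=m(\hat\vartheta)$ for a measurable $\hat\vartheta\in\mathcal G$.

*2. The noise term.* Set $H^2=\mathbb E|\hat\vartheta-\theta|^2$. Fix $j$, and consider two laws of a pair $(\xi,z)$, in both of which $\xi$ has its given distribution:

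- under $\mathbb P$, $z\sim N(\theta,v_jI)$ independently of $\xi$;
- under $\mathbb Q$, $z\sim N(\hat\vartheta,v_jI)$ given $\xi$.

Then $\mathrm{KL}(\mathbb Q\|\mathbb P)=H^2/(2v_j)$. Put $f(z)=T_j(z)-\theta_{I_j}$ and $F_j^2=\mathbb E_{\mathbb Q}|f|^2$. For every $\lambda>0$,

$$\mathbb E_{\mathbb P}\exp\big\{\lambda\langle\xi_{I_j},f\rangle-\lambda^2t_j|f|^2/2\big\}\le1 .$$

Apply the inequality $\mathbb E_{\mathbb Q}X\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log\mathbb E_{\mathbb P}e^X$ and optimize $\lambda$:

$$\mathbb E\langle\xi_{I_j},\hat g_{I_j}\rangle=\mathbb E_{\mathbb Q}\langle\xi_{I_j},f\rangle\le\sqrt{t_j/v_j}\,HF_j=\frac{HF_j}{4\sqrt J}.$$

By (8) and Minkowski's inequality, $(\sum_jF_j^2)^{1/2}\le\epsilon+H$. Summing over $j$ gives

$$\mathbb E\langle\xi,\hat g\rangle\le H(H+\epsilon)/4 .$$

*3. Conclusion.* Let $\rho^2=\mathbb E|\hat g-\theta-b|^2$ and $\epsilon'=\epsilon+|b|$. Then $H\le\rho+\epsilon'$. Taking expectations in $|y-\hat g|^2\le|y-m(\theta)|^2$ yields

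$$\rho^2\le\epsilon'^2+2\,\mathbb E\langle\xi,\hat g\rangle\le\epsilon'^2+\tfrac12(\rho+\epsilon')(\rho+2\epsilon').$$

Hence $\rho\le4\epsilon'$, and the root risk is at most $4\epsilon+5|b|$. Take $b=0$ and let $\epsilon^2$ decrease to $\mathsf C(\nu/(32J))$. ∎

*Remark.* The lower bound in (a) needs some assumption on the class. Let $\mathcal G=\{\pm(1,\delta)\}$, with noise standard deviations $(\delta,1)$ and $\delta\to0$. The capped risk is of order $\delta^2$, whereas the nearest-point rule errs with probability at most $e^{-1/(4\delta^2)}$.

### B.6 Proof of Proposition 2

By Lemmas 1 and 2(i), every DR-learner has Bayes risk at least $L(S,\Omega)$ for some symmetric $S$. With $K=\Omega+\Sigma\succ0$,

$$L(S,\Omega)=\operatorname{tr}\Omega-2\operatorname{tr}(S\Omega)+\operatorname{tr}(SKS).$$

This is strictly convex in $S$, and its stationarity condition on symmetric matrices is (4). The same equation arises in quantum estimation (Personick, 1971). Its solution satisfies

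$$S=2\int_0^\infty e^{-tK}\Omega e^{-tK}\,dt\succeq0,\qquad I-S=2\int_0^\infty e^{-tK}\Sigma e^{-tK}\,dt\succeq0 .$$

By Lemma 1(i), the stated regularizer produces the rule $Sy$, which attains the bound.

The unrestricted Bayes rule is $\Omega K^{-1}y$, and it is unique. The two risks therefore agree exactly when $\Omega K^{-1}$ is symmetric, that is, when $\Omega\Sigma=\Sigma\Omega$. ∎

### B.7 Proof of Corollary 2

Condition on the covariates and treatments. The covariates are almost surely distinct, so (1) holds with $\tilde\nu_i=\pi_{A_i}(X_i)^2$, by (2).

Take $\Omega=\mathbf 1\mathbf 1^\top/(64n)$. The prior in Lemma 2(ii) does not depend on the covariates or treatments. By Lemmas 1, 2 and 4(i), the conditional Bayes risk is at least

$$\frac12\min_TL_{\rm cap}(T,\Omega)=\frac1{2n}\sum_i\Big(64+\sum_j\min\{\tilde\nu_i,\tilde\nu_j\}\Big)^{-1}\ge\frac1{2n}\sum_i\frac1{64+n\tilde\nu_i}.$$

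Given $X_i$, the rarer treatment occurs with probability at least $\nu(X_i)$, and in that case $\tilde\nu_i\le4\nu(X_i)^2$. Taking expectations proves the bound. Restricting it to $n^{-1/2}<\nu(X)\le2n^{-1/2}$ gives the rate.

Finally, put $N=\sum_i(A_i-\pi(X_i))^2$. The R-learner over constants in $[-1,1]$ has conditional risk at most $\min\{4,1/N\}$. The summands of $N$ lie in $[0,1]$ and have mean $\bar\nu=\mathbb E\nu(X)>0$. A Chernoff bound therefore bounds the risk by $2/(n\bar\nu)+4e^{-n\bar\nu/8}$. ∎
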